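\documentclass{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\1}{\ell^1}
\newcommand{\2}{\ell^2}
\newcommand{\3}{\ell^\infty}
\newcommand{\xdag}{x^\dagger}
\newcommand{\xad}{x_\alpha^\delta}
\newcommand{\yd}{y^\delta}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[$\ell^1$-regularization via a single sign sequence]{On convergence rates in $\ell^1$-regularization via a single sign sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flemming, Hofmann and Veseli\'c proved a variational inequality, and hence convergence rates, for the $\ell^1$-regularization of linear operator equations whose solution need not be sparse. We obtain their inequality, with the same constants, by testing with a single sequence of signs. This gives an identity with three terms, each of which is bounded directly, so that the splitting lemma underlying the earlier proofs is not needed. One further estimate yields the rates both for the discrepancy principle and for an a priori parameter choice. The same test gives a short proof of the later extension by Flemming and Gerth.
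\end{abstract}

\maketitle

\section{Introduction}\label{s1}

Variational inequalities, also known as variational source conditions, are a standard source of error estimates for Tikhonov-type regularization in Banach spaces (cf., e.g., \cite{Gra10,HKPS07,HM12}). Burger, Flemming and Hofmann \cite{BFH13} used them to obtain convergence rates for $\1$-regularization when the solution has infinitely many nonzero components. Flemming, Hofmann and Veseli\'c improved these rates in \cite[Theorem~3.3]{FHV15}, and the purpose of this note is to give a simpler proof of that theorem. The known proof is already elementary. It combines a lemma on the $\1$-norm with a separate duality estimate, and we replace both by one identity.

Let $Y$ be a real Banach space and let $A:\1\to Y$ be an injective bounded linear operator on the space of absolutely summable real sequences. Its adjoint is $A^*:Y^*\to\3$. We write $\mathcal{R}(\cdot)$ for ranges, $\langle\cdot,\cdot\rangle$ for dual pairings, $e^{(k)}$ for the $k$-th unit sequence and $c_0$ for the space of null sequences. The solution $\xdag\in\1$ of
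\begin{equation}\label{eq:opeq}
Ax=y,\qquad y\in\mathcal{R}(A),
\end{equation}
is to be approximated from data $\yd\in Y$ with $\|\yd-y\|_Y\le\delta$, where $\delta>0$. For $1<p<\infty$ and $\alpha>0$, a \emph{regularized solution} $\xad$ is any minimizer over $\1$ of
\begin{equation}\label{eq:tik}
\frac1p\|Ax-\yd\|_Y^p+\alpha\|x\|_{\1}.
\end{equation}
We look for rates $\|\xad-\xdag\|_{\1}=O(\varphi(\delta))$ as $\delta\to0$ with a concave \emph{index function} $\varphi$. An index function is positive, continuous and strictly increasing on $(0,\infty)$, with limit zero at the origin.

Section~\ref{s2} recalls the known results and the way they have been proved. The theorem and its complete proof, which relies on no cited result, are in Section~\ref{s3}. In Section~\ref{s4} we carry the argument over to operators which violate the range conditions of the theorem.

\section{Regularized solutions and known convergence rates}\label{s2}

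In \cite{FHV15} the operator $A$ is the restriction to $\1$ of a bounded operator on $\2$. Then $\mathcal{R}(A^*)\subset c_0$, and regularized solutions exist (cf.\ \cite[Proposition~2.1]{FHV15}). The estimates of Section~\ref{s3} hold for every minimizer of \eqref{eq:tik} and do not require this structure.

The link between the operator and the basis is given by the range conditions
\begin{equation}\label{eq:range}
e^{(k)}=A^*f^{(k)}\quad\text{with some }f^{(k)}\in Y^*,\qquad k\in\N.
\end{equation}
Under \eqref{eq:range}, the variational inequality
\begin{equation}\label{eq:vi}
\|x-\xdag\|_{\1}\le\|x\|_{\1}-\|\xdag\|_{\1}+\varphi(\|Ax-A\xdag\|_Y)\qquad\text{for all }x\in\1
\end{equation}
was established in \cite[Theorem~5.2]{BFH13} for
\begin{equation}\label{eq:phi}
\varphi(t)=2\inf_{n\in\N}\,(T_n+\gamma_nt),\quad t\ge0,\qquad\text{where}\quad T_n:=\sum_{k=n+1}^\infty|\xdag_k|,
\end{equation}
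with $\gamma_n=\sum_{k=1}^n\|f^{(k)}\|_{Y^*}$. The theorem of \cite{FHV15} allows the smaller constants
\begin{equation}\label{eq:gamma}
\gamma_n=\max_{a_1,\dots,a_n\in\{-1,0,1\}}\Bigl\|\sum_{k=1}^na_kf^{(k)}\Bigr\|_{Y^*}.
\end{equation}
The resulting function $\varphi$ is called $\varphi_2$ there.

\begin{remark}\label{rem:known}
The proof in \cite{FHV15} starts from the splitting lemma \cite[Lemma~5.1]{BFH13},
\begin{equation}\label{eq:split}
\|x-\xdag\|_{\1}-\|x\|_{\1}+\|\xdag\|_{\1}\le2T_n+2\sum_{k=1}^n|x_k-\xdag_k|.
\end{equation}
To obtain it, one splits each of the three norms at the index $n$, regroups the six pieces, and applies the triangle inequality to the tails and the reverse triangle inequality to the leading parts. In a second stage the last sum in \eqref{eq:split} is estimated by duality. The same two stages appear in \cite[Theorem~3.6]{FH15}, \cite[Theorem~2.2]{FHV16}, \cite[Corollary~11]{FG18} and \cite[Lemma~13]{MH21}. Gerth \cite{Ger17} derives rates without a variational inequality, whereas \eqref{eq:vi} is part of the assertion to be proved here.
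\end{remark}

\section{A short proof of the convergence rates}\label{s3}

The following statement is \cite[Theorem~3.3]{FHV15} with explicit constants in the rates.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:range}, and define $\varphi$ by \eqref{eq:phi} and \eqref{eq:gamma}.
\begin{itemize}
\item[(a)] The variational inequality \eqref{eq:vi} holds.
\item[(b)] The function $\varphi$ is a concave index function.
\item[(c)] For all $\delta>0$ we have $\|\xad-\xdag\|_{\1}\le(1+\tau_2)\,\varphi(\delta)$ if $\alpha$ satisfies the discrepancy principle
\begin{equation}\label{eq:dp}
\tau_1\delta\le\|A\xad-\yd\|_Y\le\tau_2\delta\qquad(1\le\tau_1\le\tau_2<\infty),
\end{equation}
and $\|\xad-\xdag\|_{\1}\le2\varphi(\delta)$ if $\alpha=\delta^p/\varphi(\delta)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Fix $x\in\1$ and $n\in\N$, and put $h:=x-\xdag$. Choose $s,\zeta\in\{-1,1\}^{\N}$ with
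\[
s_kh_k=|h_k|\ \text{ for all }k,\qquad
\zeta_k\xdag_k=|\xdag_k|\ \text{ for }k\le n,\qquad
\zeta_k=s_k\ \text{ for }k>n.
\]
Then $a:=(s-\zeta)/2$ has entries in $\{-1,0,1\}$ and vanishes beyond $n$. Hence $a=A^*\eta$ with $\eta:=\sum_{k=1}^na_kf^{(k)}$ and $\|\eta\|_{Y^*}\le\gamma_n$. Pairing $s=\zeta+2A^*\eta$ with $h$ gives
\begin{equation}\label{eq:key}
\begin{aligned}
\|h\|_{\1}&=\langle\zeta,x\rangle-\langle\zeta,\xdag\rangle+2\langle\eta,Ah\rangle\\
&\le\|x\|_{\1}-\bigl(\|\xdag\|_{\1}-2T_n\bigr)+2\gamma_n\|Ah\|_Y,
\end{aligned}
\end{equation}
where the middle term uses that $\zeta_k\xdag_k=\pm|\xdag_k|$ can be negative only for $k>n$. The infimum over $n$ yields \eqref{eq:vi}.

(b) As an infimum of nonnegative affine functions, $\varphi$ is concave and thus continuous on $(0,\infty)$. All their slopes are at least $2\gamma_1=2\|f^{(1)}\|_{Y^*}>0$, so $\varphi(t+u)\ge\varphi(t)+2\gamma_1u$ for $t,u\ge0$. Finally, $\limsup_{t\to0}\varphi(t)\le2\inf_nT_n=0$.

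(c) Put $r:=\|A\xad-\yd\|_Y/\delta$. Then $\|A\xad-A\xdag\|_Y\le(1+r)\delta$, and \eqref{eq:phi} shows $\varphi((1+r)\delta)\le(1+r)\varphi(\delta)$. Comparing the values of \eqref{eq:tik} at $\xad$ and $\xdag$ gives $\|\xad\|_{\1}-\|\xdag\|_{\1}\le(1-r^p)\delta^p/(p\alpha)$. By (a), therefore,
\begin{equation}\label{eq:master}
\|\xad-\xdag\|_{\1}\le(1+r)\,\varphi(\delta)+\frac{1-r^p}{p}\,\frac{\delta^p}{\alpha}\qquad\text{for every }\alpha>0.
\end{equation}
Under \eqref{eq:dp} we have $1\le r\le\tau_2$, which gives the first bound. For $\alpha=\delta^p/\varphi(\delta)$, Bernoulli's inequality $(1-r^p)/p\le1-r$ gives the second.
\end{proof}

The reason for the choice of $\zeta$ is the following. A classical source condition asks for a subgradient of $\|\cdot\|_{\1}$ at $\xdag$ which lies in $\mathcal{R}(A^*)$. No such subgradient exists if $\xdag$ is not sparse and $\mathcal{R}(A^*)\subset c_0$ (cf.\ \cite[Proposition~4.3]{BFH13}). In \eqref{eq:key} only the \emph{difference} of two sign sequences has to lie in $\mathcal{R}(A^*)$. Giving both the same tail achieves this at the price $2T_n$. Such a difference has entries in $\{-2,0,2\}$, which explains the factor $2$ in the slope of \eqref{eq:phi} and the coefficients in \eqref{eq:gamma}.

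\begin{remark}[relation to earlier arguments]
Collecting the $f^{(k)}$ into one functional before taking norms is the idea of \cite{FHV15}. If $\xdag$ vanishes beyond $n$, then $\zeta$ is a subgradient at $\xdag$ adapted to the error $h$. That device is familiar from dual certificate proofs of exact recovery (cf., e.g., \cite{CR09}). What we add is its use with an inexact subgradient, which gives \eqref{eq:vi} without passing through \eqref{eq:split}.

In (b), the lower bound on the slopes replaces the arguments of \cite{BFH13,FHV16} for strict monotonicity, which need the infimum in \eqref{eq:phi} to be attained. In (c), the treatment of the discrepancy principle is the standard one (cf.\ \cite[Proposition~14]{FG18}). For the a priori choice the residual cancels, so the preliminary residual bound and the case distinction of \cite[Proposition~13]{FG18}, which follows \cite{HM12}, are not needed. Removing the residual by a convexity inequality is in the spirit of \cite{Gra10}.
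\end{remark}

\begin{remark}[other parameter choices]
Estimate \eqref{eq:master} covers two more of the usual rules. If $c_1\le\alpha\varphi(\delta)/\delta^p\le c_2$ with $c_1,c_2>0$, then maximizing $r-r^p/(pc_2)$ over $r\ge0$ gives
\[
\|\xad-\xdag\|_{\1}\le\Bigl(1+\frac1{pc_1}+\frac{p-1}{p}\,c_2^{1/(p-1)}\Bigr)\varphi(\delta).
\]
The sequential discrepancy principle, with $\tau>1$ and $0<q<1$, selects $\alpha$ such that
\[
\|A\xad-\yd\|_Y\le\tau\delta<\|Ax^\delta_{\alpha/q}-\yd\|_Y=:r'\delta.
\]
Estimate \eqref{eq:master} at $\alpha/q$ and Bernoulli's inequality show $0\le(1+r')\varphi(\delta)+(1-r')q\delta^p/\alpha$. Since $r'>\tau$, it follows that $\delta^p/\alpha\le\frac{\tau+1}{q(\tau-1)}\varphi(\delta)$. Now \eqref{eq:master} at $\alpha$ gives
\[
\|\xad-\xdag\|_{\1}\le\Bigl(1+\tau+\frac{\tau+1}{pq(\tau-1)}\Bigr)\varphi(\delta).
\]
\end{remark}

The proof yields slightly more than the theorem states. We may take $\zeta_k=s_k$ whenever $\xdag_k=0$, and then $a_k\in\{0,-\sgn\xdag_k\}$ for all $k$. Hence \eqref{eq:vi} remains valid with $\gamma_n$ replaced by
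\[
\gamma_n^\dagger:=\max_{I\subset\{1,\dots,n\}}\Bigl\|\sum_{k\in I}(\sgn\xdag_k)f^{(k)}\Bigr\|_{Y^*}\le\gamma_n.
\]
The right-hand side of \eqref{eq:split} no longer carries this information on the signs of $\xdag$.

\begin{example}[Ces\`aro operator]
As in \cite[Example~3.7]{FHV15}, let $Y=\2$ and $[Ax]_n=\frac1n\sum_{k=1}^nx_k$. Then \eqref{eq:range} holds with $f^{(1)}=e^{(1)}$ and $f^{(k)}=ke^{(k)}-(k-1)e^{(k-1)}$ for $k\ge2$, and
\[
\Bigl\|\sum_{k=1}^na_kf^{(k)}\Bigr\|_{\2}^2=n^2a_n^2+\sum_{k=1}^{n-1}k^2(a_k-a_{k+1})^2.
\]
Alternating signs give $\gamma_n^2=n^2+4\sum_{k=1}^{n-1}k^2\sim\frac43n^3$. If $\xdag$ is nonnegative, only coefficients in $\{0,1\}$ enter $\gamma_n^\dagger$, so that $(\gamma_n^\dagger)^2\le\sum_{k=1}^nk^2\sim\frac13n^3$. For such solutions the slopes in \eqref{eq:phi} can thus asymptotically be halved.
\end{example}

\section{The case of nonsmooth bases}\label{s4}

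The range conditions \eqref{eq:range} can fail, and then \eqref{eq:vi} may be false for every index function (cf.\ \cite[Example~2.6 and Proposition~3.7]{FH15}). Flemming and Gerth \cite[Theorem~1 and Corollary~11]{FG18} showed that a factor $\beta<1$ on the left-hand side restores the inequality whenever $\mathcal{R}(A^*)\subset c_0$. Their result follows from the same test sequence.

\begin{proposition}\label{pro:nonsmooth}
Let $A$ be injective with $\mathcal{R}(A^*)\subset c_0$, and let $0<\beta<1$. Then there are numbers $0<\gamma_1\le\gamma_2\le\dots$, independent of $\xdag$, such that the function $\varphi$ from \eqref{eq:phi} satisfies
\[
\beta\|x-\xdag\|_{\1}\le\|x\|_{\1}-\|\xdag\|_{\1}+\varphi(\|Ax-A\xdag\|_Y)\qquad\text{for all }x\in\1.
\]
Assertions {\rm(b)} and {\rm(c)} of Theorem~\ref{thm:main} hold with the error bounds divided by $\beta$.
\end{proposition}

\begin{proof}
If $x\in\1=c_0^*$ annihilates $\mathcal{R}(A^*)$, then $Ax=0$ and so $x=0$. By the Hahn--Banach theorem, $\mathcal{R}(A^*)$ is dense in $c_0$. For each finitely supported $a\in\{-1,0,1\}^{\N}$ we can therefore fix $\eta_a\in Y^*$ with $\|a-A^*\eta_a\|_{\3}\le(1-\beta)/2$. Let $\gamma_n$ be the maximum of $\|\eta_a\|_{Y^*}$ over the $3^n$ such sequences which vanish beyond $n$. These numbers are nondecreasing, and they are positive because $\eta_{e^{(1)}}\ne0$. With $h$, $\zeta$ and $a$ as in the proof of Theorem~\ref{thm:main}\,(a),
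\begin{align*}
\|h\|_{\1}&=\langle\zeta,x\rangle-\langle\zeta,\xdag\rangle+2\langle\eta_a,Ah\rangle+2\langle a-A^*\eta_a,h\rangle\\
&\le\|x\|_{\1}-\bigl(\|\xdag\|_{\1}-2T_n\bigr)+2\gamma_n\|Ah\|_Y+(1-\beta)\|h\|_{\1}.
\end{align*}
Move the last term to the left and take the infimum over $n$. The proofs of (b) and (c) use only the form \eqref{eq:phi}, the bound $\gamma_n\ge\gamma_1>0$ and the variational inequality, so they carry over.
\end{proof}

The density argument is that of \cite[Proposition~5.2]{GH17}. Both \cite{FG18} and \cite{GH17} go on to construct, by induction, elements of $\mathcal{R}(A^*)$ whose first $n$ entries are prescribed exactly. This step is unnecessary here, because the approximation error is absorbed on the left-hand side.

\noindent{\footnotesize Where an arXiv identifier is given, statement numbers refer to the arXiv version.}

\end{document}
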